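# The Evidence Needed to Forget: Compact Latent Models Without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-horizon MDP with $S$ states may have a Bellman (bisimulation) quotient with only $K$ classes per stage. Recovering that quotient from data requires its classes to be separated. We drop separation and ask for any equally small latent model: a deterministic encoder with at most $K$ labels per stage, and latent rewards and transitions with error at most $\epsilon$ (in total variation for transitions) on every state–action pair. Suppose each of $n$ episodes visits every pair with probability at least $q$. We prove that the worst-case requirement is, up to logarithms,
$$nq\epsilon^2\;\asymp\;\operatorname{median}\{K,\ S^{2/3},\ K^2\}.$$
The lower bounds use two actions and logarithmic horizon. Below a constant times $\min\{K^2,S^{2/3}\}$, an accurate model can be forced to keep every value of a decision-null watermark with $\Omega(S)$ values. Polynomial time suffices at the scale $K^2$. For fixed accuracy and $S$ polynomial in $K$, this exponent cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under that worst-case assumption, compressing a tabular MDP has a computational–statistical gap as large as quadratic.

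## 1 Introduction

Suppose a lamp passes from red to green through many nearly identical shades. An encoder that separates red from green must place a boundary among them, and noise may put two equivalent frames on opposite sides. The error looks harmless. But an earlier watermark may determine which of the two frames appears. The watermark then predicts the next label, and an accurate latent model has to remember it.

Anonymous (2027) study the evidence needed to keep rare decisive cues while discarding such nuisance. Their learner, CBQ, works backward and selects at each stage the smallest partition that passes confidence tests. In one stage it keeps a cue of gap $\Delta$ at the scale $nq\Delta^2$, which they show is necessary. Their guarantee that nuisance disappears, however, assumes that distinct Bellman classes are separated by more than the estimation error. This leaves a question: *how much evidence buys an accurate model as small as the Bellman quotient, when the quotient itself cannot be identified?*

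**Contributions.**

1. **The minimax rate.** Up to logarithms, the required value of $nq\epsilon^2$ is the median of $K$, $S^{2/3}$ and $K^2$ (Theorems 1 and 2).
2. **An all-or-nothing obstruction.** With too little evidence, every learner on some model is either inaccurate or gives a different label to each of $\Omega(S)$ equivalent states (Theorem 2).
3. **The polynomial-time exponent.** For fixed accuracy and polynomially related $S$ and $K$, efficient learners need $K^{2-o(1)}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, even if allowed $S/12$ labels (Theorem 4).
4. **An example for CBQ.** For every large sample size, there is a model with $K=3$ on which CBQ keeps the entire watermark with constant probability (Proposition 5).

**Table 1: Required value of $nq\epsilon^2$.** The middle column omits logarithms. The last column is under the conditions of Theorem 4.

| Quotient size | Unrestricted learner | Polynomial time |
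|---|---|---|
| $K\le S^{1/3}$ | $K^2$ | $K^{2\pm o(1)}$ |
| $S^{1/3}\le K\le S^{2/3}$ | $S^{2/3}$ | $K^{2\pm o(1)}$ |
| $K\ge S^{2/3}$ | $K$ | $K^{2\pm o(1)}$ |

## 2 Related Work

**Exact and approximate minimization.** The Bellman quotient is the coarsest bisimulation (Givan et al., 2003). Our accuracy criterion is a total-variation form of approximate homogeneity (Dean et al., 1997) and of self-prediction (Ni et al., 2024). For a known MDP, Even-Dar & Mansour (2003) prove that finding a smallest approximate model is NP-hard and give a bicriteria algorithm. Closest in aim, Kiefer & Tang (2021) seek, from a sampled labelled Markov chain, an approximate quotient not much larger than the true one. They prove error bounds and NP-completeness of minimization, and assess output size experimentally. We determine the sample cost of this goal for finite-horizon MDPs.

**Recovering a partition.** Guarantees for lumpable chains (Zhang & Wang, 2020), block MDPs (Jedra et al., 2023) and Bellman quotients (Anonymous, 2027) depend on how distinguishable the classes are. Moreover, when all partitions are candidates, the complexity term $\Gamma_{\rm dev}$ in CBQ's radii is at least $(S-H)\ln2$. Our bound has no separation parameter and is sublinear in $S$ for $K=o(S)$.

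**Computation versus data.** Kane et al. (2022) prove a computational–statistical gap for reinforcement learning with linear function approximation. Blanc et al. (2025) derive sample–time trade-offs in PAC learning from NP-hardness. Our gap arises in tabular models, where planning and exact minimization are both easy.

**Borrowed tools.** A ladder of adjacent Bernoulli means, and the quadratic cost of chaining confidence intervals along it, appear in the fair bandits of Joseph et al. (2016). There, equal arms must be treated equally. Our learner may split equivalent states, so the ladder alone gives no lower bound. We also use paired perturbations (Paninski, 2008), ball growing (Awerbuch, 1985), Scheffé sets (Devroye & Lugosi, 2001), and an advice argument in the style of Adleman (1978) and Ko (1983).

## 3 What Must a Compact Latent Model Deliver?

**Model and data.** There are disjoint finite sets $\mathcal U_1,\dots,\mathcal U_H$ of states, called *atoms*, and a terminal singleton $\mathcal U_{H+1}$. There are $S=\sum_{t\le H}|\mathcal U_t|$ atoms and $A$ actions. An atom–action pair is a *row*. Given the past, the joint law of the reward in $[0,1]$ and the next atom depends only on the current row. (Anonymous (2027) require this only of the mean reward and the next-atom law.) Write $r(u,a)$ and $P(\cdot\mid u,a)$ for these two quantities.

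The learner sees $n$ independent episodes of a behavior policy. The model has *coverage $q$* if an episode visits each row with probability at least $q$. The learner knows the atoms, the actions and $q$. In the lower bounds it may also know $K$.

**Signatures and the quotient.** For a map $\psi$ on $\mathcal U_{t+1}$, the signature of $u\in\mathcal U_t$ is
$$\operatorname{sig}_\psi(u)=\big(r(u,a),\ \psi_\#P(\cdot\mid u,a)\big)_a .$$
The distance $\|\cdot\|$ between signatures is the largest reward difference or total-variation distance over all actions. Working backward, two atoms are *equivalent* if they have the same signature under the next stage's quotient map. The *quotient width* is the largest number of classes at any stage.

**The target.** A latent model consists of maps $\phi_t$ from $\mathcal U_t$ onto label sets, with a reward in $[0,1]$ and a next-label law for each label and action. These form a signature $\overline{\operatorname{sig}}(z)$ for each label $z$. The *width* of the model is $\max_t|\phi_t(\mathcal U_t)|$. The model is *$\epsilon$-faithful* if
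$$\big\|\operatorname{sig}_{\phi_{t+1}}(u)-\overline{\operatorname{sig}}(\phi_t(u))\big\|\le\epsilon\qquad\text{for all }t\text{ and }u\in\mathcal U_t. \tag{1}$$

Each Bellman backup in such a model adds at most $(H-t+1)\epsilon$ to the Q-error. A faithful model therefore keeps every action-flipping cue whose gap exceeds $H(H+1)\epsilon$.

## 4 Shell Enumeration

The learner places boundaries where few atoms are in doubt. It keeps every labeling of those atoms, and chooses only after it has processed all stages. Put
$$\Lambda=\Big\lceil\ln\frac{4S^2A}{\delta}\Big\rceil,\quad N=\Big\lfloor\frac{nq}6\Big\rfloor,\quad \tau=\frac{\epsilon}{11},\quad \sigma=\sqrt{\frac\Lambda N},\quad J=\Big\lfloor\frac\tau\sigma\Big\rfloor .$$
Split the first $3N$ observations of each row into three batches of size $N$. Report failure if some row has fewer.

**Tests.** Fix a stage $t$ and a code $\psi$ on $\mathcal U_{t+1}$. For $u,v\in\mathcal U_t$ and an action $a$, let $W_{uva}$ be the set of $\psi$-labels that are more frequent from $(u,a)$ than from $(v,a)$ in batch one. The *tests* are the functions
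$$w\mapsto r(w,a)\qquad\text{and}\qquad w\mapsto P\big(\psi^{-1}(W_{uva})\mid w,a\big)$$
on $\mathcal U_t$. Estimate each test $f$ by its batch-two mean $\hat f$, and define the pseudometric $\hat d(w,w')=\max_f|\hat f(w)-\hat f(w')|$.

**Cores and shells.** Start with $V=\mathcal U_t$ and repeat until $V$ is empty:

1. Take the first atom $c\in V$ as a *center*, and put $B_i=\{w\in V:\hat d(c,w)\le2\sigma i\}$.
2. Choose $i\in\{1,\dots,J\}$ minimizing $|B_i|/|B_{i-1}|$.
3. Call $B_{i-1}$ the *core* of $c$ and $B_i\setminus B_{i-1}$ its *shell*. Remove $B_i$ from $V$.

A *child* of $\psi$ is a map on $\mathcal U_t$ that sends each core to its center and each shell atom to any center. Starting at the terminal code and repeatedly taking children gives a list $\mathcal C$ of candidates $(\phi_1,\dots,\phi_H)$.

**Validation.** A candidate passes if, at every stage, the batch-three signatures of each atom $u$ and its center $\phi_t(u)$ under $\phi_{t+1}$ are within $10\tau$. Return a passing candidate of least width, and give each label the batch-three signature of its center. Report failure if none passes.

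The procedure does not use $K$. Its *fast variant* reports failure upon choosing a nonempty shell, and runs in polynomial time.

## 5 The Minimax Rate and Two Obstructions

### 5.1 Compactness without separation

**Theorem 1 (Upper bound).** *Let $\epsilon,\delta\in(0,1)$. Suppose the model has coverage $q$ and quotient width at most $K$, and*
$$nq\epsilon^2\ \ge\ 14000\,\min\big\{K^2\Lambda,\ K+S^{2/3}\Lambda^{5/3}\big\}.$$
*With probability at least $1-\delta$, shell enumeration returns an $\epsilon$-faithful model of width at most $K$. If $nq\epsilon^2\ge14000K^2\Lambda$, so does the fast variant.*

To see where the exponent comes from, write $x=nq\epsilon^2$ and ignore logarithms. There are $\sqrt x$ distinguishable positions for a boundary, so only $S/\sqrt x$ atoms need be in doubt. Validating all their labelings requires $x\gtrsim S/\sqrt x$.

### 5.2 Every regime is necessary

**Theorem 2 (Statistical obstruction).** *There are absolute constants $c_0,K_0>0$ such that the following holds for $K_0\le K\le S$ and $0<\epsilon\le1/8$. There are two families of two-action models with uniform behavior policy, at most $S$ atoms, horizon $O(\log S)$ and quotient width at most $K$. Each family has a common coverage $q$.*

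*(i) In the first family, stage one consists of $m>S/12$ equivalent atoms. If $nq\epsilon^2\le c_0\min\{K^2,S^{2/3}\}$, then for every learner there is a member on which, with probability at least $0.99$, the output is not $\epsilon$-faithful or gives these $m$ atoms distinct labels.*

*(ii) In the second family, if $nq\epsilon^2\le c_0K$, then for every learner there is a member on which, with probability at least $0.99$, the output is not $\epsilon$-faithful.*

**Corollary 3 (Minimax rate).** *In this parameter range, consider all models with at most $S$ atoms and quotient width at most $K$. The value of $nq\epsilon^2$ needed to guarantee an $\epsilon$-faithful model of width at most $K$ with probability $2/3$ is $\operatorname{median}\{K,S^{2/3},K^2\}$, up to a factor $O(\log^{5/3}(SA))$.*

*Proof.* Theorem 1 gives the upper bound. The median equals $\max\{K,\min\{K^2,S^{2/3}\}\}$. If $K\le S/12$, then $m>K$ and both parts of Theorem 2 apply. Otherwise the median is at most $12K$, and part (ii) suffices. ∎

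### 5.3 Efficient learners pay the quadratic rate

**Theorem 4 (Computational obstruction).** *Fix $\eta\in(0,1)$, $\kappa\ge1$ and a rational $\epsilon\in(0,1/8]$, and put $S=\lceil24K^\kappa\rceil$. Suppose a randomized polynomial-time learner has the following guarantee for all large $K$. On every two-action model with at most $S$ atoms, quotient width at most $K$ and coverage $q$, whenever*
$$nq\epsilon^2\ge K^{2-\eta},$$
*it returns an $\epsilon$-faithful model of width at most $S/12$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

For $\kappa<3$ this separates efficient from unrestricted learners. For $\kappa\le3/2$ their exponents in $K$ are $2$ and $1$.

**Proof architecture.** Appendix A.1 shows that the candidate list is short and contains a code that splits no class. Appendix A.2 builds models in which merging any two watermarks requires solving a hidden labeling problem on some rung of a ladder. In Appendix A.3 every rung hides random signs, which the data barely reveal. In Appendix A.4 every rung hides the solution of a satisfiability instance. The learner chooses which rung to solve, and a covering argument converts this ability into circuits that solve every instance.

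## 6 A Three-Class Example

Committing to a smallest partition one stage at a time can fail even when $K$ is constant.

**Proposition 5.** *Fix $m=2^k\ge4$ and a confidence level. Run CBQ with zero tolerances and all partitions as candidates. For every sufficiently large $n$ there is a two-action model with at most $6m$ atoms, coverage $1/(2m)$ and quotient width $3$ on which, with probability at least $1/3$, CBQ gives distinct labels to $m$ equivalent first-stage atoms.*

The proof is in Appendix A.5. The classes are separated by order $n^{-1/2}$, so the recovery theorem for CBQ does not apply. On the same models, Theorem 1 gives width at most $3$ and error $O(\sqrt{m\Lambda/n})$ in polynomial time.

## 7 Discussion and Conclusion

**What the bounds mean for a learner.** Evidence that suffices to keep a cue may be far too little to discard nuisance. When classes lie close together, the position of a boundary at one stage determines what all earlier stages must store.

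**Scope.** The results concern deterministic encoders and the uniform total-variation criterion (1). They do not bound the cost of learning a policy alone. They do not cover stochastic encoders or average-case error. The hard models have logarithmic horizon, and the logarithmic factors in Corollary 3 remain open.

**Conclusion.** A faithful model as small as the Bellman quotient can be learned without separation. Its worst-case cost has three regimes, and unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ efficient learners attain the optimal exponent only in the first.

## A Complete Proofs

### A.1 The upper bound

The hypothesis of Theorem 1 gives $N\ge nq/12$, and hence
$$N\tau^2\ \ge\ 9\min\{K^2\Lambda,\ K+S^{2/3}\Lambda^{5/3}\}. \tag{2}$$
In particular $N\tau^2\ge K+\Lambda$, $\sigma\le\tau$ and $J\ge1$.

By Hoeffding's inequality and a union bound over subsets, the empirical law of $N$ independent draws on at most $K$ labels satisfies
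$$\Pr(\text{total-variation error}>\tau)\le2^Ke^{-2N\tau^2}. \tag{3}$$

**Lemma 6 (The list is short).** *For all values of the batches, $\ln|\mathcal C|\le S(\ln S)^2/J$.*

*Proof.* The $J$ ratios $|B_i|/|B_{i-1}|$ have product at most $S$, so the smallest is at most $S^{1/J}$. The chosen shell therefore has at most $(1-S^{-1/J})|B_i|\le|B_i|\ln S/J$ atoms. The removed balls partition $\mathcal U_t$, so the shells together have at most $|\mathcal U_t|\ln S/J$ atoms. Each has at most $S$ possible labels. Multiply the resulting bounds on the number of children over all stages. ∎

**Lemma 7 (One child respects the quotient).** *Let $\psi$ be constant on the classes of $\mathcal U_{t+1}$. Suppose that*

*(a) for every stage-$t$ row, the batch-one law of the next $\psi$-label has error at most $\tau$;*

*(b) $|\hat f(w)-f(w)|\le\sigma$ for every test $f$ and every $w\in\mathcal U_t$.*

*Then some child $\phi$ of $\psi$ is constant on classes and satisfies $\|\operatorname{sig}_\psi(u)-\operatorname{sig}_\psi(\phi(u))\|\le8\tau$ for all $u$. If $J>2K$, every chosen shell is empty.*

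*Proof.* Let $d(u,v)=\max_f|f(u)-f(v)|$. By (b), $|\hat d-d|\le2\sigma$. Since $\psi$ factors through the quotient, equivalent atoms have the same $\psi$-signature. They therefore have $d=0$ and $\hat d\le2\sigma$.

Fix an action $a$, and let $p_u,\hat p_u$ be the true and batch-one next-label laws from $(u,a)$. With $W=W_{uva}$, condition (a) gives
$$\mathrm{TV}(p_u,p_v)\le\hat p_u(W)-\hat p_v(W)+2\tau\le p_u(W)-p_v(W)+4\tau .$$
Consequently
$$\|\operatorname{sig}_\psi(u)-\operatorname{sig}_\psi(v)\|\le d(u,v)+4\tau. \tag{4}$$

No class meets two cores. Indeed, if $u$ lies in the core $B_{i-1}$, every equivalent atom still in $V$ lies in $B_i$ and is removed with it.

If a class meets a core, send the whole class to that core's center. Otherwise send it to the center of the first shell it meets. This defines a child $\phi$ that is constant on classes. Each $u$ is equivalent to some $u'$ with $\hat d(\phi(u),u')\le2\sigma J\le2\tau$. Thus $d(\phi(u),u)\le2\tau+2\sigma\le4\tau$, and (4) gives the bound $8\tau$.

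Finally, the values of $\hat d(c,\cdot)$ on one class lie in an interval of length $2\sigma$. The class therefore meets at most two of the $J$ sets $B_i\setminus B_{i-1}$. If $J>2K$, one of these sets is empty. The minimum ratio is then $1$, so the chosen shell is empty. ∎

**Proof of Theorem 1.** Generate the episodes by drawing, for each row, an independent infinite sequence of independent outcomes and consuming one at each visit. Define the batches from the first $3N$ entries of these sequences. They are then independent across rows and batches.

Each row count is binomial with mean at least $nq$. By the Chernoff bound, some row has fewer than $nq/2$ visits with probability at most $SAe^{-nq/8}\le\delta/4$. Otherwise the learner sees all three batches.

*A good candidate exists.* Start from the terminal code, and follow the child given by Lemma 7 as long as (a) and (b) hold. The code $\psi$ reached at stage $t+1$ has at most $K$ labels. It depends only on the true model and on batches of rows at stages after $t$.

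Conditionally on those batches, (3) shows that (a) fails at a given row with probability at most $e^{-2\Lambda}$. Conditionally also on batch one, the tests are fixed, and (b) fails for a given test and atom with probability at most $2e^{-2\Lambda}$. Over all stages there are $SA$ rows and at most $2S^3A$ test–atom pairs. The total failure probability is at most $5S^3Ae^{-2\Lambda}\le5\delta/16$.

Outside this event, $\mathcal C$ contains a candidate $\phi^\circ$ of width at most $K$ in which each atom's signature is within $8\tau$ of its center's.

*The list is small enough.* Outside the same event, we claim that
$$N\tau^2\ge K+\Lambda+\ln|\mathcal C|. \tag{5}$$
If $N\tau^2\ge9K^2\Lambda$, then $J\ge3K$. By Lemma 7 each code along $\phi^\circ$ has exactly one child. So $|\mathcal C|=1$, (5) holds, and the fast variant agrees with the full procedure.

Otherwise (2) gives $N\tau^2\ge9(K+S^{2/3}\Lambda^{5/3})$. Then $J\ge(S\Lambda)^{1/3}$, and Lemma 6 gives $\ln|\mathcal C|\le S^{2/3}\Lambda^{5/3}$. Again (5) holds.

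*Validation succeeds.* The list is independent of batch three. By (3), (5) and Hoeffding's inequality for rewards, all batch-three signatures under all candidates of width at most $K$ are accurate to $\tau$, except with probability
$$SA\,(2^K|\mathcal C|+2)\,e^{-2N\tau^2}\le SAe^{-2\Lambda}\le\delta/16 .$$
Then $\phi^\circ$ passes, so the returned candidate has width at most $K$. Its batch-three signatures are therefore accurate to $\tau$. Since it passes, its error in (1) is at most $\tau+10\tau=\epsilon$. The three failure probabilities sum to less than $\delta$. ∎

### A.2 Models in which forgetting requires decoding

From now on $\epsilon\le1/8$ and $x=nq\epsilon^2$. The actions are stop $=0$ and go $=1$, and the behavior policy is uniform.

In a faithful model, atoms sharing a label have signatures within $2\epsilon<1$. This gives the following rule.

> **Propagation.** If two atoms share a label and an action moves both deterministically, their successors share a label.

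**The watermark reader.** Let $m=2^k\ge4$ and $H=2k+1$. Rewards before stage $H$ are zero. The initial atom is a uniform *watermark* in $\{0,1\}^k$.

- Stage $t\le k$ contains the binary strings of length $k-t+1$. For $t\ge2$ it also contains two flags, named $0$ and $1$.
- At stages $t<k$, go deletes a string's first bit, and stop moves to the flag named by that bit. Flags persist under both actions.
- At stage $k$, both actions move the one-bit string $s$ and the flag $s$ to the atom $(s,\varnothing)$.
- Stage $k+1+i$, for $0\le i<k$, contains the atoms $(s,y)$ with $s\in\{0,1\}$ and $y\in\{0,1\}^i$. Before stage $2k$, the chosen action is appended to $y$.

Stage $2k$ thus has $m/2$ *addresses* $y$, each with two *twins* $(0,y)$ and $(1,y)$. Every atom so far has probability at least $1/m$, and every twin has probability exactly $1/m$. With at most $m$ atoms at stage $H$, the total number is at most $5m+2k-6\le6m$.

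For any distinct watermarks and any address, one action sequence carries the two watermarks to the two twins at that address. It deletes bits until the first disagreement, reads that bit, waits until stage $k+1$, and spells the address. By propagation,
$$\text{merging any two watermarks forces every pair of twins to be merged.} \tag{6}$$

**The ladder.** Stage $H$ has $m$ atoms: anchors $g_0,\dots,g_L$, disjoint pools $Z_1,\dots,Z_L$, and padding. Each has a level. Anchor $g_j$ has level $j$, and padding has level $0$. A hidden subset $Z_j^+\subseteq Z_j$ has level $j$, and the rest of $Z_j$ has level $j-1$.

At level $\ell$, stop pays $1/2$, and go pays a Bernoulli reward with mean
$$\tfrac12+2\epsilon\,(2\ell/L-1)\in[\tfrac14,\tfrac34].$$
The $\chi^2$-divergence between the reward laws at adjacent levels is at most
$$\frac{(4\epsilon/L)^2}{3/16}\le\frac{86\epsilon^2}{L^2}. \tag{7}$$

Each rung $j$ has at most $p$ *probes*, where $p\ge1$. A probe is a pair $(\nu,\lambda)$ consisting of a law $\nu$ on $Z_j$ and the number $\lambda=\nu(Z_j^+)$. Each probe occupies its own address $y$. Under go,
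$$(0,y)\ \text{moves with law }\nu,\qquad (1,y)\ \text{moves with law }\lambda\delta_{g_j}+(1-\lambda)\delta_{g_{j-1}} .$$
At unused addresses, go leads to $g_0$. At every twin, stop leads to a uniform stage-$H$ atom.

**Lemma 8 (Forgetting forces decoding).** *This model has coverage $q=1/(4m)$ and quotient width at most $Lp+1$, and all watermarks are equivalent. Given a latent model, put*
$$T_j=\{z\in Z_j:\phi_H(z)=\phi_H(g_j)\}.$$
*If the latent model is $\epsilon$-faithful and merges two watermarks, then some rung $j$ satisfies*
$$|\nu(T_j)-\lambda|\le2\epsilon\quad\text{for all of its probes }(\nu,\lambda). \tag{8}$$

*Proof.* Stop gives each last-stage atom probability at least $1/(2m)$, which proves the coverage bound.

The last-stage classes are the $L+1$ levels. Twins induce the same law on levels, so they are equivalent. By backward induction, $(0,y)$ and $(1,y)$ are equivalent for every prefix $y$. Hence each stage up to $k+1$ has a single class. At each later stage up to $2k$, the prefixes that extend to no used address form at most one class, and at most $Lp$ other prefixes remain.

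The go rewards of $g_0$ and $g_L$ differ by $4\epsilon$, so a faithful model separates them. Choose $j$ with $\phi_H(g_{j-1})\ne\phi_H(g_j)$. By (6), the twins of each probe of rung $j$ share a label. Under go they reach the label $\phi_H(g_j)$ with probabilities $\nu(T_j)$ and $\lambda$. These differ by at most $2\epsilon$. ∎

**Change of measure.** Let $X$ be the one-episode likelihood ratio of a model $\mathbb P$ with respect to a model $\mathbb Q$. For any event $E$ determined by the $n$ episodes and the learner's coins, Cauchy–Schwarz gives
$$\mathbb P(E)^2\le\mathbb Q(E)\,(\mathbb E_{\mathbb Q}X^2)^n=\mathbb Q(E)\,(\mathbb E_{\mathbb P}X)^n. \tag{9}$$

### A.3 The statistical obstruction

Put $\gamma=8\epsilon\le1$. For $\theta\in\{\pm1\}^b$, define laws on $[b]\times\{\pm1\}$ by
$$\nu_\theta^\pm(i,s)=\frac{1\pm\gamma s\theta_i}{2b}.$$
Each has $\chi^2$-divergence $\gamma^2$ from the uniform law. If $\theta$ is uniform and $\hat\theta\in[-1,1]^b$ is independent of it, Hoeffding's inequality gives
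$$\Pr\big(\langle\hat\theta,\theta\rangle\ge b/2\big)\le e^{-b/8}. \tag{10}$$

**Proof of Theorem 2(i).** Let $m$ be the largest power of two at most $S/6$, and put
$$L=\big\lfloor\min\{(K-1)/2,\ (m/4)^{1/3}\}\big\rfloor,\qquad b=L^2 .$$
For large $K_0$ we have $L\ge16$, and $L^2$ is at least a constant times $\min\{K^2,S^{2/3}\}$. Choose $c_0$ so that the hypothesis implies $x\le L^2/9600$.

Draw independent uniform $\theta^1,\dots,\theta^L\in\{\pm1\}^b$. Let $Z_j$ be a copy of $[b]\times\{\pm1\}$, with $Z_j^+=\{(i,\theta_i^j):i\in[b]\}$. Give rung $j$ the two probes $(\nu^\pm_{\theta^j},(1\pm\gamma)/2)$. The construction fits, since $2L^3+L+1\le m$ and $2L\le m/2$. Its quotient width is at most $2L+1\le K$.

From the learner's output define $\hat\theta_i^j=\sum_{s:(i,s)\in T_j}s\in\{-1,0,1\}$. If (8) holds at rung $j$, then
$$\frac\gamma b\langle\hat\theta^j,\theta^j\rangle=\nu^+_{\theta^j}(T_j)-\nu^-_{\theta^j}(T_j)\ge\gamma-4\epsilon=\frac\gamma2 .$$
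By Lemma 8, it suffices to bound the union of the events $E_j=\{\langle\hat\theta^j,\theta^j\rangle\ge b/2\}$.

Let $\mathbb Q_j$ be the model in which both laws $\nu^\pm_{\theta^j}$ are replaced by the uniform law on $Z_j$, and all of $Z_j$ has level $j-1$. Its data are independent of $\theta^j$. By (10), the prior average of $\mathbb Q_j(E_j)$ is at most $e^{-b/8}$.

The likelihood ratio of the true model factors as $X=X_1X_2$. Here $X_1\le2$ comes from the transition into stage $H$, and $X_2$ from the final reward. The two altered transition rows have total probability $1/m$, so $\mathbb E_{\mathbb P}X_1=1+\gamma^2/m$.

Each atom of $Z_j$ has probability $(1+1/b)/(2m)\le1/m$. An episode therefore plays go in $Z_j^+$ with probability at most $b/(2m)$. Given everything before the final reward, $X_2$ has mean at most $1+86\epsilon^2/L^2$ on that event by (7), and equals $1$ off it. Thus
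$$\mathbb E_{\mathbb P}X\le1+\frac{64\epsilon^2}m+2\cdot\frac{b}{2m}\cdot\frac{86\epsilon^2}{L^2}=1+600q\epsilon^2 .$$

By (9) and Jensen's inequality, the prior average of $\mathbb P(E_j)$ is at most $e^{300x-b/16}\le e^{-L^2/32}$. The union has average probability at most $Le^{-L^2/32}<0.01$. Some choice of signs does no better than this average. ∎

**Proof of Theorem 2(ii).** Let $2b=2^k$ be the largest power of two at most $K/3$. Stage one has $2b$ equally likely atoms and zero rewards. Stage two consists of $\{0,1\}^k$, identified with $[b]\times\{\pm1\}$. One fixed first-stage row moves with law $\nu_\theta^+$, where $\theta$ is uniform. All other first-stage rows move uniformly. From stage two on, each action pays the first bit of the current string and deletes it. There are at most $6b\le K$ atoms in total, and the model has coverage $q=1/(8b)$.

A faithful model is injective at stage two. Otherwise propagation would merge two strings with different first bits, whose rewards differ by $1$. The latent law of the special row therefore gives a law $\bar\nu$ on stage two with $\|\bar\nu-\nu_\theta^+\|_1\le2\epsilon=\gamma/4$.

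Let $\hat\theta_i$ be the sign of $\bar\nu(i,1)-\bar\nu(i,-1)$, with ties read as $+1$. Put $\hat\theta=0$ if the output is not injective at stage two. Each wrong sign contributes at least $\gamma/b$ to the $\ell_1$ error. Faithfulness thus allows at most $b/4$ wrong signs, so $\langle\hat\theta,\theta\rangle\ge b/2$.

Relative to the model in which the special row is also uniform, $\mathbb E_{\mathbb P}X=1+\gamma^2/(4b)=1+128q\epsilon^2$. By (9) and (10), the average probability of a faithful output is at most $e^{64x-b/16}$. Since $b>K/12$, this is below $0.01$ for small $c_0$ and large $K_0$. ∎

### A.4 The computational obstruction

An instance of positive one-in-three satisfiability is a family $F$ of three-element subsets of $[h]$. A solution is a subset of $[h]$ meeting each triple in exactly one element. Deciding whether a solution exists is NP-complete (Schaefer, 1978; Garey & Johnson, 1979, problem LO4).

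**Proof of Theorem 4.** Let $h$ be large, and let $\mathcal Y$ be the set of solvable instances on $[h]$. Then $|\mathcal Y|\le2^{h^3}$. Fix a solution $\operatorname{sol}(F)$ for each $F\in\mathcal Y$. Put
$$L=h^{\lceil10/\eta\rceil},\qquad K=Lh^3+1 .$$
Let $m$ be the largest power of two at most $S/6$, so that $m>S/12\ge2K$. Take $q=1/(4m)$ and $n=\lceil K^{2-\eta}/(q\epsilon^2)\rceil$. The numbers $L,K,S,m,n$ are polynomial in $h$, and $x\le2K^{2-\eta}\le8L^{2-\eta}h^6$.

*Step 1: the learner solves some rung.* Given $F_1,\dots,F_L\in\mathcal Y$, build the model of Lemma 8 with $Z_j$ a copy of $[h]$ and $Z_j^+=\operatorname{sol}(F_j)$. Reserve $h^3$ addresses for each rung. Each triple of $F_j$ supplies a probe whose law is uniform on that triple, with $\lambda=1/3$. Since $m\ge2K$, there are enough addresses and last-stage atoms. The quotient width is at most $K$.

Let $E_j$ be the event that $T_j$ solves $F_j$. An output of width at most $S/12$ merges two watermarks. Since $2\epsilon<1/3$, condition (8) forces $T_j$ to meet every triple of $F_j$ exactly once. Hence
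$$\sum_{j=1}^L\mathbb P(E_j)\ge2/3 .$$

*Step 2: that rung's solution can be erased.* Let $\mathbb Q_j$ have the same transitions, but give all of $Z_j$ level $j-1$. It can be simulated without knowing a solution of $F_j$, and it is defined even if $F_j$ has none.

An episode plays go in $Z_j$ with probability at most $(h+h^3)/(4m)\le2qh^3$. By (7),
$$(\mathbb E_{\mathbb P}X)^n\le\exp(172xh^3/L^2)\le\exp(1376h^9/L^\eta)\le2$$
for large $h$. By (9) and convexity, every tuple in $\mathcal Y^L$ satisfies
$$\frac1L\sum_{j=1}^L\mathbb Q_j(E_j)\ \ge\ \frac12\Big(\frac2{3L}\Big)^2=:\beta. \tag{11}$$

*Step 3: one circuit solves a $\beta$ fraction of any set.* Let $\mathcal Y'\subseteq\mathcal Y$ be nonempty. Draw $F_1,\dots,F_L$ independently and uniformly from $\mathcal Y'$, draw $j$ uniformly, and run the learner on episodes simulated from $\mathbb Q_j$. By (11), $T_j$ solves $F_j$ with probability at least $\beta$.

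All probabilities in the simulation have a common denominator that is polynomial in $h$ and independent of the instances. The simulation and the learner can therefore be driven by a polynomial-length random seed independent of the instances.

By averaging, we can fix $j$, the instances $(F_i)_{i\ne j}$ and the seed so that the procedure solves at least a $\beta$ fraction of the inputs $F_j\in\mathcal Y'$. Hardwire these choices and the solutions $\operatorname{sol}(F_i)$ for $i\ne j$. This gives a circuit whose size is bounded by a polynomial in $h$ that does not depend on $\mathcal Y'$.

*Step 4: polynomially many circuits solve everything.* Apply Step 3 repeatedly to the instances not yet solved. After $\lceil h^3/\beta\rceil$ rounds, at most $2^{h^3}e^{-h^3}<1$ remain. On input $F$, run all these circuits and accept if some output is a solution of $F$. This polynomial-size circuit accepts exactly $\mathcal Y$. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

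### A.5 The example for CBQ

We recall the rule being tested. CBQ gives a row with $N'$ observations the radius $\min\{1,\sqrt{\Gamma/N'}\}$. Here $\Gamma=\Gamma_{\rm dev}\ge\max_t|\mathcal U_{t+1}|$ does not depend on $n$. Two atoms are compatible if, for each action, both their empirical rewards and their empirical next-label laws differ by at most the sum of the two radii. Working backward, CBQ selects a smallest partition into pairwise compatible blocks.

**Proof of Proposition 5.** Use the watermark reader with four last-stage atoms $g_-,g_+,z_0,z_1$. From the twin $(s,y)$, go leads to $z_s$, and stop leads uniformly to $g_-$ or $g_+$. Every last-stage row has probability $1/8$.

Put $\rho=\sqrt{8\Gamma/n}$. At the last stage, stop pays $1/2$. Go pays exactly $1/2\pm2\rho$ at $g_\pm$, and a fair Bernoulli reward at $z_0$ and $z_1$. The last stage has three classes, and every earlier stage has one.

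Each last-stage count is $n/8+O_P(\sqrt n)$, so each last-stage radius is $\rho+O_P(1/n)$. Let $\xi_s=\hat r(z_s,\text{go})-1/2$. The variables $\xi_0/\rho$ and $\xi_1/\rho$ converge jointly to independent centered normals of variance $1/(4\Gamma)\le1/16$. For large $n$, the following therefore hold together with probability at least $1/3$:

- $\xi_0$ and $\xi_1$ have opposite signs, and $n^{-2/3}<|\xi_s|<\rho$ for both;
- every last-stage radius is within $n^{-3/4}$ of $\rho$;
- every radius is below $1/2$.

On this event $g_-$ and $g_+$ are incompatible. Each $z_s$ is compatible with exactly one of them, namely the one with the sign of $\xi_s$. The unique smallest compatible partition thus has two blocks and separates $z_0$ from $z_1$.

Since all radii are below $1/2$, CBQ obeys the propagation rule. It therefore separates every pair of twins, and by (6) it separates all $m$ watermarks. ∎
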